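# On variance estimation in nonparametric regression when the order of the grid is unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** We study estimation of the noise variance from N = nᵈ observations on a product grid, d ≥ 2, whose levels are not observed. The regression function has Hölder smoothness α and the errors are sub-Gaussian. If the order of the levels is known, a mixed difference estimator attains the same rate as on an equidistant grid. We determine what happens when the order is unknown too. For every α ≠ (d−1)/4 the minimax rate is found up to a constant, and at the exceptional value up to a logarithmic factor. The √N-rate is attainable if and only if d ≥ 3 and α > d²/{4(d−1)}, in place of the classical condition α ≥ d/4. For α < (d−1)/4, a difference scheme selected from the data is rate optimal and computable in polynomial time. For α > (d−1)/4, polynomial statistics of low degree cannot separate variances at the minimax scale, which suggests a computational gap.

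## 1. Introduction

Consider the regression model

$$Y_i=g(t_{1,i_1},\dots,t_{d,i_d})+\varepsilon_i,\qquad i\in\{1,\dots,n\}^d,\quad N=n^d,\tag{1}$$

with $d\ge2$, *levels* $t_{j,1},\dots,t_{j,n}\in[0,1]$ on the $j$th axis, and error variance $\sigma^2$. Difference-based estimators of $\sigma^2$ go back to von Neumann (1941) and were optimized by Hall et al. (1990, 1991). Munk et al. (2005) extended them to product grids of any dimension and showed that their bias becomes decisive as $d$ grows. On an equidistant grid, the minimax root mean squared error (RMSE) for smoothness $\alpha$ has order $N^{-1/2}+n^{-2\alpha}$ (Spokoiny (2002); Wang et al. (2008); Cai et al. (2009)). For random designs see Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). In all these papers the covariates are observed.

The generalized difference estimators in Definition 2 of Munk et al. (2005), however, never use the values of the levels. They use only their order. We ask how much this order is worth. The question arises for any table whose rows, columns and layers are units with an unrecorded position on some scale.

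Assume that $g$ lies in a Hölder ball of smoothness $\alpha$ and that the errors are sub-Gaussian. We show that the order alone suffices for the classical rate. Without it, and for $\alpha\ne(d-1)/4$, the minimax RMSE has order $N^{-1/2}+\psi_n$, where

$$\psi_n=n^{-2\alpha}+\Big(\frac{n\log n}{N^2}\Big)^{2\alpha/(4\alpha+d)}+\frac{n\log n}{N}.\tag{2}$$

The lower bound holds already for normal errors and permuted equidistant grids.

The closest earlier work concerns estimation of the *signal* when the levels are latent. For graphons, where $d=2$, Gao et al. (2015) obtained the mean squared error $n^{-2\alpha/(\alpha+1)}+n^{-1}\log n$. Lee and Wang (2021) treated permuted smooth tensors, and Luo and Gao (2024) gave low-degree lower bounds for graphons. These results do not determine the rate for $\sigma^2$. For example, (2) is polynomially smaller than the graphon rate when $d=2$ and $\alpha<1$.

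Our lower bounds use the second moment method, as did Banks et al. (2018) for detecting a fixed number of clusters in noise of known variance. Here the variance changes between the hypotheses and conceals the energy of the signal. This produces the middle term in (2). To our knowledge, the rate (2) and the resulting threshold are new.

Section 2 treats ordered grids, Section 3 contains the main results, and Section 4 concerns computation. All proofs are in the Appendix.

## 2. Grids with known order

Fix $\alpha,L>0$ and put $r=\lceil\alpha\rceil$. The class $\mathcal H^\alpha$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $r-1$ are bounded by $L$, and whose derivatives of order $r-1$ are Hölder continuous with exponent $\alpha-r+1$ and constant $L$. The errors are independent and identically distributed, with

$$E\varepsilon_i=0,\qquad E\varepsilon_i^2=\sigma^2\le1,\qquad E\exp(\varepsilon_i^2/K^2)\le2,\tag{3}$$

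where $K\ge2$ is known. This includes normal errors. Throughout, $n$ is sufficiently large, and $c,C$ are positive constants depending only on the fixed parameters.

On a non-equidistant grid, polynomial difference schemes along straight lines need either the values of the levels or a smooth design density (Munk et al. (2005), Remark 1). Differencing once along every axis needs neither. Let $\Delta_j$ be the forward difference in the $j$th index, and put

$$\hat\sigma_M^2=\frac1{2^d(n-1)^d}\sum_{i\in\{1,\dots,n-1\}^d}(\Delta_1\cdots\Delta_dY_i)^2.$$

Product masks are familiar in imaging (Immerkær (1996)), and Shen et al. (2020) used mixed differences for additive models.

THEOREM 1. *Assume (1), (3), $g\in\mathcal H^\alpha$ and $t_{j,1}\le\dots\le t_{j,n}$ for every $j$. Then the RMSE of $\hat\sigma^2_M$ is at most $C(N^{-1/2}+n^{-2\alpha})$. No estimator has a maximal RMSE of smaller order, even for $t_{j,i}=i/n$ and normal errors.*

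The second assertion is the known lower bound quoted in the Introduction.

## 3. Grids with unknown order

From now on the levels are arbitrary, and estimators are functions of the array $Y$ alone. Let $R(\hat\sigma^2)$ be the supremum of the RMSE over $g\in\mathcal H^\alpha$, all levels in $[0,1]$ and all error laws satisfying (3).

**Definition 1.** *For $1\le k\le n/2$ and $u\in\{0,1/N,\dots,1\}^n$, fix an orthogonal projection $\Pi_k(u)$ of rank $k$ whose range contains the vectors $(u_i^q)_{i\le n}$, $0\le q<k$. Let $\mathcal P_k$ be the set of Kronecker products of $d$ such projections. Define*

$$\hat\sigma_P^2=\min_{k\le n/2}\ \min_{\Pi\in\mathcal P_k}\Big\{\frac{|Y-\Pi Y|^2}{N-k^d}+C_0\rho_k\Big\},\qquad \rho_k=\frac{(k^dn\log n)^{1/2}+n\log n}{N}.$$

Penalized estimation of quadratic functionals is due to Laurent and Massart (2000). Here the penalty also pays for the search over the levels. We compare $\hat\sigma_P^2$ with the oracle $\tilde\sigma^2=N^{-1}\sum_i\varepsilon_i^2$.

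THEOREM 2. *Assume (1), (3) and $g\in\mathcal H^\alpha$. If $C_0$ is a sufficiently large constant, depending only on $d$ and $K$, then*

$$E(\hat\sigma_P^2-\tilde\sigma^2)^2\le C\psi_n^2 .$$

*In particular, $R(\hat\sigma_P^2)\le C(N^{-1/2}+\psi_n)$.*

The estimator uses neither $\alpha$ nor $L$. The middle term of (2) comes from balancing the approximation error $k^{-2\alpha}$ against $(k^dn\log n)^{1/2}/N$. Our main result shows that this cost of searching is unavoidable, including its logarithm.

THEOREM 3. *Let $d\ge2$ and $\alpha\neq(d-1)/4$. Every estimator satisfies*

$$R(\hat\sigma^2)\ge c\,(N^{-1/2}+\psi_n).$$

*This remains true if the errors are normal and the levels on each axis are known to be a permutation of $1/n,\dots,n/n$.*

REMARK 1. At $\alpha=(d-1)/4$, Theorems 1 and 2 place the minimax RMSE between $cn^{-2\alpha}$ and $Cn^{-2\alpha}(\log n)^{(d-1)/(4d-2)}$. We have not closed this gap. It does not affect the following statement.

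COROLLARY 1. *Let $d\ge2$. An estimator with $R(\hat\sigma^2)=O(N^{-1/2})$ exists if and only if*

$$d\ge3\quad\text{and}\quad\alpha>\frac{d^2}{4(d-1)}.$$

*In this case, for a fixed error law satisfying (3), $\sqrt N(\hat\sigma_P^2-\sigma^2)$ is asymptotically centred normal with the oracle variance $E\varepsilon_i^4-\sigma^4$.*

EXAMPLE 1 (The case $d=2$). The minimax RMSE has order

$$n^{-2\alpha}\ \ (\alpha<\tfrac14),\qquad (n^{-3}\log n)^{\alpha/(2\alpha+1)}\ \ (\tfrac14<\alpha<1),\qquad n^{-1}\log n\ \ (\alpha\ge1).$$

Thus no finite degree of smoothness restores the $\sqrt N$-rate for a matrix with shuffled rows and columns.

EXAMPLE 2. For Lipschitz functions, the $\sqrt N$-rate is attainable on ordered grids when $d\le4$, and on unordered grids for no $d\ge2$. For $\alpha=2$, the range $d\le8$ of Spokoiny (2002) shrinks to $3\le d\le6$.

## 4. Estimation in polynomial time

### 4.1. Difference schemes selected from the data

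Definition 1 requires an exhaustive search. For a feasible alternative, arrange the data as an $n\times p$ matrix $\mathbf Y$, where $p=n^{d-1}$ and the rows are indexed by $i_1$. Put $G=\mathbf Y\mathbf Y^\top/p$. If $v$ is a difference scheme, then $v^\top Gv$ is the mean of its squared local residuals. We let the data choose both its support and its weights:

$$\hat\sigma_D^2=\min\Big\{v^\top Gv:\ \sum v_i=0,\ \sum v_i^2=1,\ \#\{i:v_i\ne0\}\le r+1\Big\}.$$

This takes $O(n^{r+1})$ eigenvalue computations of fixed size.

For smoother signals, let $\hat\sigma^2_S$ be the mean of the $n-k$ smallest eigenvalues of $G$, where $k=\min(\lfloor n/2\rfloor,\lceil N^{1/(4\alpha+2)}\rceil)$. Eigenvalue estimators of the noise level are well known; see, for example, Pyatykh et al. (2013).

THEOREM 4. *For all $d\ge2$ and $\alpha>0$,*

$$R(\hat\sigma_D^2)\le C\{n^{-2\alpha}+(n^{1-d}\log n)^{1/2}\},\qquad R(\hat\sigma_S^2)\le C\{n^{-2\alpha}+N^{-\alpha/(2\alpha+1)}\}.$$

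*In particular, $\hat\sigma_D^2$ attains the minimax rate when $\alpha<(d-1)/4$.*

### 4.2. A limit for statistics of low degree

Let $P_0$ be the law of $Y$ for $g=0$ and standard normal errors.

THEOREM 5. *Let $d\ge2$, $\alpha>(d-1)/4$, $\delta>0$ and $s=n^{-\delta}N^{-2\alpha/(4\alpha+1)}$. There exist $\gamma>0$ and a random function $g$, belonging to $\mathcal H^\alpha$ with probability tending to one, with the following property. Let $Q$ be the law of $Y$ for this $g$, randomly permuted equidistant levels, and normal errors of variance $1-s$. Then*

$$\sup_T\frac{|E_QT-E_{P_0}T|}{(\operatorname{Var}_{P_0}T)^{1/2}}\to0,$$

*where $T$ ranges over the nonconstant polynomials in $Y$ of degree at most $n^\gamma$.*

For small $\delta$, the value $s$ exceeds $N^{-1/2}+\psi_n$ by a power of $n$, so $\hat\sigma_P^2$ does distinguish $Q$ from $P_0$. Failure of low-degree polynomials is commonly taken as evidence of computational hardness (Kunisky et al. (2019)), although it is not a proof of it. On this evidence, the minimax rate is out of reach in polynomial time as soon as $\alpha>(d-1)/4$.

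### 4.3. Comparison between dimensions

Table 1 illustrates the results for Lipschitz functions. The largest statistical loss occurs at $d=4$, the dimension singled out by Munk et al. (2005).

**Table 1.** Exponents $a$ of the rates $n^{-a}$ for $\alpha=1$, ignoring logarithms

| $d$ | Order known | Order unknown | Theorem 4 (attained) | Theorem 5 (limit) |
|---|---|---|---|---|
| 2 | 1 | 1 | 2/3 | 4/5 |
| 3 | 3/2 | 10/7 | 1 | 6/5 |
| 4 | 2 | 7/4 | 3/2 | 8/5 |
| ≥ 5 | 2 | 2 | 2 | – |

## 5. Conclusions

Under (3), the order of the levels carries enough information for the classical rate over Hölder balls. Losing it leaves the rate unchanged if $\alpha<(d-1)/4$, or if $d\ge3$ and $\alpha>d^2/\{4(d-1)\}$. In every other case the rate is strictly slower, except possibly at $\alpha=(d-1)/4$. Two questions remain open: the logarithm at that value, and the best polynomial-time exponent above it, where Theorems 4 and 5 do not match.

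## 6. Appendix: Proofs

Write $\lambda=\log n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We use the following known results.

**(A)** (Rudelson and Vershynin (2013).) Let the $\varepsilon_i$ be independent and centred, with $E\exp(\varepsilon_i^2/K^2)\le2$. For a fixed matrix $A$ and vector $a$, each of the bounds

$$|\varepsilon^\top A\varepsilon-E\varepsilon^\top A\varepsilon|\le C(\|A\|_F\sqrt x+\|A\|x),\qquad |a^\top\varepsilon|\le C|a|\sqrt x$$

holds with probability at least $1-2e^{-x}$.

**(B)** (Tropp (2012).) For independent random signs $\chi_u$ and $k\times k$ matrices $B_u$, we have $P(\|\sum\chi_uB_u\|\ge t)\le2ke^{-t^2/(2v)}$, where $v=\max(\|\sum B_uB_u^\top\|,\|\sum B_u^\top B_u\|)$.

**(C)** (Talagrand (1996).) A convex function of independent random signs with Lipschitz constant $l$ exceeds its median by $t$ with probability at most $4e^{-t^2/(16l^2)}$.

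**(D)** (Jackson's theorem.) A function in a univariate Hölder ball of smoothness $\alpha$ is uniformly within $Ck^{-\alpha}$ of a polynomial of degree less than $k$.

All minimax lower bounds use the following reduction. Suppose that $Q$ is a mixture of admissible laws with $\sigma^2=1-s$, and that its total variation distance from $P_0$ is at most $1/2$. Under one of $P_0$ and $Q$, any estimator then errs by at least $s/2$ with probability at least $1/4$. Its maximal RMSE is therefore at least $s/4$.

The first lemma is a version of the moment matching device of Wang et al. (2008).

LEMMA 1. *For each integer $q\ge1$ there is a finitely supported law $\nu_q$ with the following property. Let $v_1,\dots,v_M\in\mathbb R^N$ have norm at most $\tau$, and let the errors be normal with variance at least $1/2$. Replacing independent standard normal coefficients $\xi_a$ by independent coefficients with law $\nu_q$ changes the law of $\sum\xi_av_a+\varepsilon$ by at most $C_qM\tau^q$ in total variation.*

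*Proof.* Gauss–Hermite quadrature gives a law $\nu_q$ whose moments of order less than $q$ are standard normal. Replace one coefficient at a time, conditioning on the others. Only the component along $v_a$ is affected. Expand its shifted normal density by Taylor's formula in $L^1$. The terms of order less than $q$ agree after averaging, and the remainders are $O(\tau^q)$. □

**Proof of Theorem 1.** Put $\beta=\min(\alpha,d/2)$ and $q=\lceil\beta\rceil-1<d$. Consider a grid cell with side lengths $h_1\le\dots\le h_d$. Writing the differences along its $q$ shortest sides as integrals gives

$$|\Delta_1\cdots\Delta_dg|\le Ch_1\cdots h_q\,h_{q+1}^{\beta-q}\le C\prod_jh_j^{\beta/d}.$$

The second inequality holds because the exponents $1,\dots,1,\beta-q,0,\dots,0$ are nonincreasing and sum to $\beta$. The spacings on each axis sum to at most one, and $2\beta/d\le1$. By concavity, the bias is at most $Cn^{-2\beta}\le C(n^{-2\alpha}+N^{-1})$. The summands of $\hat\sigma_M^2$ have bounded variances, and each shares observations with at most $3^d$ summands. Hence the variance is $O(N^{-1})$.

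The lower bound $cN^{-1/2}$ follows by taking $g=0$ and $s=cN^{-1/2}$, since the Kullback–Leibler divergence from $P_0$ is $O(Ns^2)$.

For the other term, fix a smooth $w\ge0$ supported on $[-1,1]$ with $\sum_{a\in\mathbb Z}w(x-a)^2=1$. Take $s=c_1n^{-2\alpha}$ and

$$g(x)=\sqrt s\sum_i\xi_i\prod_jw(nx_j-i_j).$$

Standard normal $\xi_i$ and error variance $1-s$ give exactly $P_0$. Apply Lemma 1 with $q$ so large that $Ns^{q/2}\to0$. The new coefficients are bounded, so $g\in\mathcal H^\alpha$ for small $c_1$. □

**Proof of Theorem 2.** Let $\theta=EY$. For $\Pi\in\mathcal P_k$ put $a=\theta-\Pi\theta$. Then

$$|Y-\Pi Y|^2-(N-k^d)\tilde\sigma^2=|a|^2+2a^\top\varepsilon-\varepsilon^\top(\Pi-k^dI/N)\varepsilon .$$

The last matrix has trace zero, operator norm at most one, and squared Frobenius norm at most $k^d$. By (A), with probability at least $1-4e^{-x}$,

$$2|a^\top\varepsilon|\le|a|^2+Cx,\qquad|\varepsilon^\top(\Pi-k^dI/N)\varepsilon|\le C\{(k^dx)^{1/2}+x\}.$$

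There are at most $M=n(N+1)^{dn}\le e^{Cn\lambda}$ pairs $(k,\Pi)$. Let $X\ge0$ be the least number such that these inequalities hold for all pairs with $x=\log M+n\lambda+X$. Then $P(X>z)\le4e^{-n\lambda-z}$.

Since $N-k^d\ge3N/4$, we obtain, simultaneously for all pairs,

$$-C_1\rho_k-\zeta\le\frac{|Y-\Pi Y|^2}{N-k^d}-\tilde\sigma^2\le\frac{3|a|^2}N+C_1\rho_k+\zeta .\tag{4}$$

Here $C_1$ depends only on $d$ and $K$, and $\zeta=C\{(X/N)^{1/2}+X/N\}$ satisfies $E\zeta^2\le Ce^{-n\lambda}$. If $C_0\ge C_1$, it follows that $\hat\sigma_P^2-\tilde\sigma^2\ge-\zeta$.

For the reverse inequality, let $u_j$ be the levels on axis $j$, rounded to multiples of $1/N$. Let $\Pi^{(j)}$ apply $\Pi_k(u_j)$ along that axis. By (D),

$$|\theta-\Pi^{(j)}\theta|^2\le CN(k^{-2\alpha}+N^{-2\min(\alpha,1)}).$$

These projections commute, so their product $\Pi\in\mathcal P_k$ satisfies $|\theta-\Pi\theta|^2\le\sum_j|\theta-\Pi^{(j)}\theta|^2$. Use (4) with

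$$k=\min\big(\lfloor n/2\rfloor,\ \lceil\{N^2/(n\lambda)\}^{1/(4\alpha+d)}\rceil\big).$$

This gives $\hat\sigma^2_P-\tilde\sigma^2\le C\psi_n+\zeta$. □

**The prior for Theorems 3 and 5.** Let $n^\eta\le k\le n^{1-\eta}$ for a fixed $\eta>0$. Put $b=n/k$ and $n_0=\lfloor n/2\rfloor$. With $w$ as above, define

$$\phi_a(x)=\sum_{l\in\mathbb Z}(-1)^lw(knx/n_0-a-lk),\qquad f_y=\big(\phi_a(y/n)\big)_{a=0}^{k-1}.$$

Then $|f_y|=1$ and $f_{y+n_0}=-f_y$. For $1\le y\le n_0$ we call $y$ and $y+n_0$ *twins*.

The *class* of $y$ is $\kappa(y)=\lfloor ky/n_0\rfloor\bmod k$. Each class contains at most $b+3\le2b$ of the indices $1,\dots,n$. The vector $f_y$ is supported on the coordinates $\kappa(y)$ and $\kappa(y)+1$ modulo $k$. By the Cauchy–Schwarz inequality, $\Gamma_1=\sum_yf_yf_y^\top$ therefore satisfies

$$\|\Gamma_1\|\le4b,\qquad\operatorname{tr}\Gamma_1=n.$$

Take independent uniform permutations $\pi_1,\dots,\pi_d$ and independent standard normal $\xi_a$, $a\in\{0,\dots,k-1\}^d$. Set

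$$t_{j,i}=\pi_j(i)/n,\qquad g(x)=\sqrt s\sum_a\xi_a\prod_j\phi_{a_j}(x_j),\qquad\varepsilon_i\sim\mathcal N(0,1-s).\tag{5}$$

At most $2^d$ terms are nonzero at any point. Hence derivatives of order $q$ are $O(\sqrt s\,k^q\max|\xi_a|)$, and

$$g\in\mathcal H^\alpha\quad\text{whenever}\quad\sqrt s\,k^\alpha\max_a|\xi_a|\le c.\tag{6}$$

The overlap of two independent orderings of one axis is described by

$$W=\sum_{y=1}^nf_{\pi(y)}f_y^\top,\qquad S=\|W\|_F^2-n,$$

where $\pi$ is uniform. For every permutation, $\|W\|\le4b$ and $\|W\|_F^2\le4bn$.

LEMMA 2. *There is $c_0>0$, depending only on $\eta$, such that*

$$E\exp(c_0\lambda|S|/b)\le\exp(\lambda^9).\tag{7}$$

*Moreover, for $\lambda^8\le x\le\sqrt b$,*

$$P(|S|>bx\ \text{ or }\ \|W\|^2>bx)\le\exp(-x\lambda^5).\tag{8}$$

*Proof. Step 1: crowded cells.* Partition the indices into $k^2$ cells according to $(\kappa(y),\kappa(\pi(y)))$. Call a cell *crowded* if it has at least $\ell=b/\lambda^6$ elements. Let $m$ be the total number of indices in crowded cells.

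Consider distinct cells with prescribed sizes $z_1,\dots,z_j\ge\ell$, of sum $z$. There are at most $(2eb/\ell)^z$ choices for their elements. Each choice is mapped into the required classes with probability at most $(2eb/n)^z$, because $n(n-1)\cdots(n-z+1)\ge(n/e)^z$. These sizes thus occur with probability at most $(4e^2\lambda^6/k)^z\le(e^{-2}n^{-\eta/2})^z$. Summing over cells and sizes gives

$$E[n^{\eta m/2};\,m>0]\le\Big(1+\sum_{z\ge\ell}e^{-2z}\Big)^{k^2}-1\le e^{-\ell}.\tag{9}$$

*Step 2: pair counts.* Write $y\sim y'$ if the two classes differ by at most one modulo $k$. Each index has at most $6b$ such neighbours. Among the unordered pairs of distinct indices with $\pi(y)\sim\pi(y')$, let $m_0$ count the twins and let $m_1$ count those with $y\sim y'$.

Reveal $\pi(1),\pi(2),\dots$ successively. At step $y$, the increments of $m_0$ and of $m_1/(6b)$ lie in $[0,1]$ and have conditional mean at most $6b/(n-y+1)$. Since $e^u\le1+2u$ on $[0,1]$,

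$$Ee^{m_0}\le e^{24b\lambda},\qquad Ee^{m_1/(6b)}\le e^{24b\lambda}.$$

For $x\ge\lambda^8$, Markov's inequality shows that

$$m_0\le bx/6,\qquad m_1\le b^2x/\lambda^6\tag{10}$$

except with probability at most $e^{-x\lambda^6}$.

*Step 3: random signs.* Exchanging the values of $\pi$ at two twins reverses their joint contribution to $W$. We may therefore replace $W$ by $\sum_y\chi_yf_{\pi(y)}f_y^\top$, where the random signs are independent of $\pi$, equal for twins, and otherwise independent. For odd $n$, the sign of the unpaired index is absorbed into a global sign, which changes neither norm. Now

$$S=\sum_{y\ne y'}\chi_y\chi_{y'}h_{yy'},\qquad h_{yy'}=(f_y^\top f_{y'})(f_{\pi(y)}^\top f_{\pi(y')}).$$

Here $|h_{yy'}|\le1$, and $h_{yy'}=0$ unless both $y\sim y'$ and $\pi(y)\sim\pi(y')$. In particular, each $y$ interacts with at most nine cells.

Terms involving a crowded cell contribute at most $12bm$ in absolute value, and terms joining twins at most $2m_0$. Given $\pi$, the remaining terms form a centred quadratic form in independent signs. Its matrix has absolute row sums at most $18\ell$ and squared Frobenius norm at most $8m_1$. On (10), it exceeds $bx/3$ in absolute value with probability at most $2e^{-cx\lambda^6}$, by (A). Together with (9), this gives

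$$P(|S|>bx)\le3e^{-cx\lambda^6}+e^{-\ell}n^{-\eta x/72},\qquad x\ge\lambda^8.\tag{11}$$

Integrating this bound proves (7).

*Step 4: the operator norm.* Write $W=\sum_u\chi_uB_u$, with one term per independent sign. A twin pair has $B_u=(f_{\pi(y)}-f_{\pi(y+n_0)})f_y^\top$. Thus $\sum B_uB_u^\top\preceq2\Gamma_1$ and $\sum B_u^\top B_u\preceq4\Gamma_1$. By (B), the conditional median of $\|W\|$ is at most $C\sqrt{b\lambda}$.

If $m=0$, the row sum bound gives $\|\sum v_uB_u\|_F^2\le18\ell|v|^2$ for all real $v$. Hence (C) and (9) yield

$$P(\|W\|^2>bx)\le4e^{-cx\lambda^6}+e^{-\ell},\qquad x\ge\lambda^8.$$

For $x\le\sqrt b$ we have $\ell\ge x\lambda^6$, so this bound and (11) prove (8). □

**The second moment.** Let $Q$ be the law of $Y$ under (5), and write the signal array as $\sqrt s\,U$. Let $U'$ be an independent copy, with coefficients $\xi'$. Then

$$U^\top U'=\xi^\top V\xi',\qquad|U|^2=\xi^\top\Gamma\xi,\qquad V=W_1\otimes\dots\otimes W_d,\quad\Gamma=\Gamma_1^{\otimes d}.$$

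The $W_j$ are independent copies of $W$, and we put $S_j=\|W_j\|_F^2-n$.

For the orthonormal Hermite polynomials $H_\mu$ on $\mathbb R^N$ and $|z|<1$, Mehler's formula states that

$$M_z:=\sum_\mu z^{|\mu|}H_\mu(U)H_\mu(U')=(1-z^2)^{-N/2}\exp\Big\{\frac{zU^\top U'-z^2(|U|^2+|U'|^2)/2}{1-z^2}\Big\},$$

where $|\mu|$ is the total degree. Since $E[H_\mu(Y)\mid U]=s^{|\mu|/2}H_\mu(U)$,

$$E_{P_0}(dQ/dP_0)^2=EM_s.\tag{12}$$

This identity holds for any law of the coefficients. Let $\Phi(z)$ be the expectation of $M_z$ over standard normal $\xi,\xi'$, with the permutations fixed.

LEMMA 3. *On the complex disc where $|z|^2(4b)^d\le1/8$ and $|z|\,\|V\|\le1/8$, the function $\Phi$ is analytic and*

$$|\log\Phi(z)|\le C|z|^2\big|\|V\|_F^2-N\big|+C|z|^4\big(Nb^d+\|V\|^2\|V\|_F^2\big).\tag{13}$$

*Proof.* Gaussian integration gives $\Phi(z)=(1-z^2)^{-N/2}\det(I+B)^{-1/2}$, where

$$B=\frac1{1-z^2}\begin{pmatrix}z^2\Gamma&-zV\\-zV^\top&z^2\Gamma\end{pmatrix},\qquad\|B\|\le\tfrac12 .$$

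Let $B_0$ and $B_1$ be its diagonal and off-diagonal block parts, and expand $\log\det(I+B)$ in traces of powers. We have $\operatorname{tr}B^2=\operatorname{tr}B_0^2+\operatorname{tr}B_1^2$. Since $\operatorname{tr}\Gamma=N$,

$$-\frac N2\log(1-z^2)-\frac12\operatorname{tr}B+\frac14\operatorname{tr}B_1^2=\frac{z^2(\|V\|_F^2-N)}{2(1-z^2)^2}+O(N|z|^4).$$

Further, $\operatorname{tr}B^3=\operatorname{tr}B_0^3+3\operatorname{tr}B_0B_1^2$. For $j\ge4$ we have $|\operatorname{tr}B^j|\le2^{4-j}\|B^2\|_F^2$, and $\|B^2\|_F\le\|B_1^2\|_F+3\|B_0\|_F$. All remaining terms therefore sum to $O(\|B_0\|_F^2+\|B_1^2\|_F^2)$. This is bounded by the last term of (13). □

For $\lambda^8\le x\le\min(k,\sqrt b)$, let $A_x$ be the event that $|S_j|\le bx$ and $\|W_j\|^2\le bx$ for all $j$. By (8),

$$P(A_x^c)\le d\exp(-x\lambda^5).\tag{14}$$

On $A_x$ we have $|\|V\|_F^2-N|\le CNx/k$ and $\|V\|^2\le(bx)^d$. Put

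$$\omega=s^2Nx/k+s^4N(bx)^d .$$

Because $s^2(bx)^d=s^2N(x/k)^d\le\omega$, Lemma 3 applies on $A_x$ for $|z|\le2s$ when $\omega$ is small. Consequently,

$$\omega\to0\quad\Longrightarrow\quad\sup_{|z|\le2s}|\Phi(z)-1|\to0\ \text{ uniformly on }A_x.\tag{15}$$

**Proof of Theorem 3.** Theorem 1 supplies the terms $N^{-1/2}$ and $n^{-2\alpha}$. The middle term of (2) is dominated by the first if $\alpha<(d-1)/4$, and by the last if $\alpha\ge d(d-1)/2$. The last term is $o(N^{-1/2})$ if $d\ge3$. Two bounds remain. In both, $c_1\le1$ is a small constant.

*The middle term, for $(d-1)/4<\alpha<d(d-1)/2$.* Take

$$k=\lceil\{N^2/(n\lambda)\}^{1/(4\alpha+d)}\rceil,\qquad s=c_1k^{-2\alpha}.$$

Then $\log k/\log n$ tends to a limit in $(1/d,1)$. Hence

$$s^2\le c_1^2\lambda n^{1-d}b^{-d},\qquad(sb^d)^2\le n\lambda/k^d\le n^{-c}.\tag{16}$$

Since $\|V\|\le(4b)^d$, Lemma 3 applies at $z=s$ for all permutations. Telescoping gives

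$$\big|\|V\|_F^2-N\big|\le(4bn)^{d-1}\sum_j|S_j|.$$

In the last term of (13), write $\|V\|_F^2=N+(\|V\|_F^2-N)$, and use $s\|V\|\le1$ and $s^4Nb^{2d}\le\lambda^2$. We obtain

$$\Phi(s)\le\exp\Big(C\lambda^2+Cc_1^2\lambda\sum_j|S_j|/b\Big),$$

with $C$ independent of $c_1$. For small $c_1$, (7) gives $E\Phi(s)^2\le\exp(C\lambda^9)$.

Take $x=\lambda^{10}$. By (14) and the Cauchy–Schwarz inequality, $E[\Phi(s);A_x^c]\to0$. By (16),

$$\omega\le\lambda xb^{1-d}+\lambda^2x^db^{-d}\to0 .$$

Thus (12) and (15) show that the chi-squared divergence of $Q$ from $P_0$ tends to zero.

It remains to bound the coefficients. Given the permutations, each $\xi_a$ multiplies a vector of squared norm at most $s(4b)^d\le Cn^{-c}$. By Lemma 1, with a large fixed $q$, we may give the coefficients the law $\nu_q$ at a cost of $o(1)$ in total variation. Then (6) holds for small $c_1$, and the lower bound $s/4$ follows.

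*The last term, for $d=2$.* Take

$$k=\lceil n^{1/(4\max(\alpha,1))}\rceil,\qquad s=c_1\lambda/n,\qquad x=k/\lambda^3 .$$

Regard $\xi$ as a $k\times k$ matrix, and condition the prior on the event

$$\Xi=\{\|\xi\|\le3\sqrt k,\ \max_a|\xi_a|\le\lambda\}.$$

The standard bounds for Gaussian matrices give $P(\Xi)\to1$, and (6) holds on $\Xi$. The second moment (12) is now $P(\Xi)^{-2}E[M_s;\Xi\cap\Xi']$, where $\Xi'$ is the same event for $\xi'$.

We have $\omega\le\lambda^{-1}+\lambda^{-2}$. Since $M_s>0$, (15) bounds the contribution of $A_x$ by $1+o(1)$. On $\Xi\cap\Xi'$,

$$|U^\top U'|=|\operatorname{tr}(\xi^\top W_1\xi'W_2^\top)|\le9k\|W_1\|_F\|W_2\|_F\le\tfrac92k(2n+|S_1|+|S_2|).$$

It follows that, on this event,

$$M_s\le\exp\{\lambda^2+10k\lambda+5c_1\lambda(|S_1|+|S_2|)/b\}.$$

If $10c_1\le c_0$, the right-hand side has second moment at most $e^{Ck\lambda}$, by (7). As $P(A_x^c)\le2e^{-k\lambda^2}$, the contribution of $A_x^c$ tends to zero. The chi-squared divergence again tends to zero, which gives the lower bound $s/4$. □

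**Proof of Corollary 1.** The middle term of (2) is $O(N^{-1/2})$ exactly when $4\alpha(2d-1)>d(4\alpha+d)$, that is, when $\alpha>d^2/\{4(d-1)\}$. The last term is $O(N^{-1/2})$ exactly when $d\ge3$. Necessity follows from Theorem 3, or from Theorem 1 if $\alpha=(d-1)/4$. Under both conditions $\psi_n=o(N^{-1/2})$. Theorem 2 and the central limit theorem for $\tilde\sigma^2$ give the remaining assertions. □

**Proof of Theorem 4.** Write $\mathbf Y=\Theta+Z$, where $Z$ contains the errors.

*The estimator $\hat\sigma_D^2$.* Some $r+1$ levels on the first axis lie in an interval of length $C/n$. They support a unit vector $v$ that annihilates all polynomials of degree less than $r$. By Taylor's formula, every entry of $\Theta^\top v$ is $O(n^{-\alpha})$. So $\hat\sigma_D^2\le v^\top Gv$, and the latter has RMSE $O(n^{-2\alpha}+p^{-1/2})$.

For a set $J$ of $r+1$ rows, let $P_J$ project $\mathbb R^p$ onto the orthogonal complement of these rows of $\Theta$. Every $v$ supported on $J$ satisfies

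$$p\,v^\top Gv\ge|P_J\mathbf Y^\top v|^2=v^\top ZP_JZ^\top v .$$

We have $\operatorname{tr}P_J\ge p-r-1$. Apply (A) to the entries of $ZP_JZ^\top$ indexed by $J\times J$, and take a union bound over the at most $n^{r+1}$ sets $J$. The largest deviation from the corresponding entry of $\sigma^2pI$ has $L^2$ norm $O(\sqrt{p\lambda})$. The negative part of $\hat\sigma_D^2-\sigma^2$ is therefore $O(\sqrt{\lambda/p})$ in $L^2$.

*The estimator $\hat\sigma_S^2$.* We have

$$(n-k)p\,\hat\sigma_S^2=\min_\Pi\|(I-\Pi)\mathbf Y\|_F^2,$$

where $\Pi$ runs over orthogonal projections of rank $k$. By (D), there is a deterministic $\Pi_0$ such that $\Theta_0=(I-\Pi_0)\Theta$ has $\|\Theta_0\|_F^2\le CNk^{-2\alpha}$. Inserting $\Pi_0$ bounds the positive part of the error by $O(k^{-2\alpha}+N^{-1/2})$ in $L^2$.

Let $P$ project onto the row space of $\Theta$, and put $A=(I-\Pi)\Theta$. The matrix $A-\Theta_0$ has rank at most $2k$ and equals $(A-\Theta_0)P$. Hence

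$$2|\langle A-\Theta_0,Z\rangle|\le2\sqrt{2k}\,\|A-\Theta_0\|_F\|ZP\|\le\|A\|_F^2+\|\Theta_0\|_F^2+4k\|ZP\|^2.$$

For every $\Pi$, the difference $\|(I-\Pi)\mathbf Y\|_F^2-(n-k)p\sigma^2$ is thus at least

$$-\|\Theta_0\|_F^2-2|\langle\Theta_0,Z\rangle|-\big|\|Z\|_F^2-N\sigma^2\big|-4k\|ZP\|^2-k\|ZZ^\top-\sigma^2pI\|.$$

Apply (A) on a $1/4$-net of the unit sphere of $\mathbb R^n$, of size at most $9^n$. Since $\operatorname{tr}P\le n\le p$, this gives $\|ZP\|^2=O(n)$ and $\|ZZ^\top-\sigma^2pI\|=O(\sqrt N)$ in $L^2$. The second and third terms are also $O(\sqrt N)$ in $L^2$. The RMSE is therefore $O(k^{-2\alpha}+kN^{-1/2})$, and the choice of $k$ completes the proof. □

**Proof of Theorem 5.** Use (5) with $k=\lceil N^{1/(4\alpha+1)}\rceil$, which is allowed because $d<4\alpha+1$. Since $\sqrt s\,k^\alpha\le Cn^{-\delta/2}$, condition (6) holds with probability tending to one.

Put $D=\lfloor n^\gamma\rfloor$ and $x=n^{2\gamma}$. Choose $\gamma$ so small that $x\le\min(k,\sqrt b)$ and $x^d\le n^\delta$. As $s^2\le n^{-2\delta}k/N$,

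$$\omega\le n^{-2\delta}x+n^{-4\delta}k^{2-d}x^d\to0 .$$

Write $\Phi(z)=1+\sum_{j\ge1}a_jz^j$. Expanding $T$ in Hermite polynomials shows that the square of the supremum in the theorem equals

$$\sum_{1\le|\mu|\le D}\{E_QH_\mu(Y)\}^2=E\sum_{j=1}^Da_js^j.$$

On $A_x$, Cauchy's estimate and (15) give $|a_j|s^j\le2^{-j}o(1)$, uniformly in $j$. For all permutations, $\|V\|\le N$ and $\|V\|_F^2\le N^2$. Lemma 3 therefore gives $|\Phi(z)|\le2$ for $|z|\le N^{-2}$, whence $|a_j|\le2N^{2j}$. By (14), the contribution of $A_x^c$ is at most $2dDN^{2D}\exp(-x\lambda^5)$, which tends to zero. □
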